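\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Sp}{\operatorname{Sparse}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Unique Stationarity and Global Gradient Dominance\\ For Layered Distributed Control Beyond Quadratic Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-horizon Linear Quadratic Gaussian (LQG) control over a subspace of linear output-feedback controllers. Under Quadratic Invariance (QI) the cost is known to have a single stationary point, so gradient descent finds the global optimum. We extend this result to layered problems, in which each layer is QI and its inputs may also affect the measurements of the next layer. First, we give a computable sufficient condition, automatically true under QI, for a layered problem to have exactly one stationary point in the whole controller space. The cost is then globally gradient dominated in layer-wise Youla coordinates. For fully decentralized chains of uniformly stable subsystems with uniformly bounded data, coupled one way through their sensors or their actuators, the condition holds below a coupling threshold that is independent of the horizon and of the length of the chain. Second, we prove that every plant and every sparsity pattern yield a single stationary point once control is sufficiently expensive or measurements are sufficiently noisy. This threshold is not explicit. Finally, we show that arbitrarily weak coupling can create suboptimal stationary points if it skips layers or acts in both directions.
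\end{abstract}

\section{Introduction}

In vehicle formations, supply chains and water networks, each controller sees only part of the system, and its actions alter what other controllers measure. Since Witsenhausen's example \cite{Wit}, this interplay has been known to make even small Linear Quadratic Gaussian (LQG) problems non-convex, also when the search is limited to linear controllers.

Convex design in the Youla parameter is possible exactly under Quadratic Invariance (QI) \cite{RL,LL}. Outside QI, Srikant and Ba\c{s}ar \cite{SB} obtained asymptotically optimal policies for two weakly coupled agents, and Lu and Li \cite{LuLi} determined when affine laws are optimal in Witsenhausen's problem. Such results describe the optimum. A first-order method started from an arbitrary controller needs more, because any other stationary point can stop it.

Gradient descent is globally convergent for the centralized regulator \cite{Fazel}, whereas structured problems can have exponentially many local minima \cite{Ding}. Furieri and Kamgarpour \cite{FK} called a finite-horizon problem \emph{Uniquely Stationary} (US) if all its stationary points are globally optimal. They proved that strongly QI problems are US, and they exhibited one US problem that is not QI, with two parameters and a convex cost. Furieri, Zheng and Kamgarpour \cite{FZK} then covered all QI subspaces and proved gradient dominance on each sublevel set; see also \cite{ECL}. To our knowledge, \cite{FK,FZK} are the closest results to ours. They certify US through QI or through convexity in the controller. The conclusions of \cite{FK} ask for problem classes with a test that needs neither, and for conditions that give gradient dominance on the whole subspace.

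We address both questions. Our first contribution is a test for \emph{layered QI} problems, which consist of any number of QI problems in series. The test certifies US, and it gives a global gradient dominance inequality in layer-wise Youla coordinates. With one layer it always succeeds, which recovers the US results for QI problems in \cite{FK,FZK}. For weakly coupled chains of stable subsystems, its constants depend neither on the horizon nor on the number of subsystems. Our second contribution strengthens the separation of US from QI in \cite[Theorem~4]{FK}: \emph{every} plant and \emph{every} sparsity pattern give a US problem when control is expensive enough. Neither test of \cite{FK} can detect the new cases, since a sparsity constraint that is not QI always has a non-convex cost. Last, we give examples showing that proximity to QI does not by itself imply US.

\emph{Paper structure:} Section~\ref{sec:background} sets up the problem. Section~\ref{sec:layered} proves the main theorem and applies it to chains. Section~\ref{sec:general} treats arbitrary sparsity patterns and presents the counterexamples. Section~\ref{sec:conclusions} lists open questions. The lemmas are proved in the Appendix.

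\section{Background and Problem Statement}\label{sec:background}

We fix the notation, state the control problem in the setting of \cite{FK}, and recall the changes of variables used later.

\subsection{Notation}
We write $\ip{X}{X'}=\operatorname{Trace}(X^\T X')$, $\|X\|_F$ for the Frobenius norm, $\|X\|$ for the spectral norm, and $e_i$ for the standard basis vectors. We often use $|\ip{Z}{XX'}|\le\|Z\|\|X\|_F\|X'\|_F$. For a binary matrix $S$, the subspace $\Sp(S)$ consists of the matrices that vanish wherever $S$ does. For a subspace $\K$, $\Pi_\K$ is the orthogonal projection onto $\K$, and $\nabla_\K f$ is the gradient of the restriction of $f$ to $\K$.

\subsection{Problem Setup}
For $t=0,\dots,N-1$, let
\[
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,
\]
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The vectors $x_0\sim\mathcal N(\mu_0,\Sigma_0)$, $w_t\sim\mathcal N(0,\Sigma_t^w)$ and $v_t\sim\mathcal N(0,\Sigma_t^v)$ are independent, and $\Sigma_t^v\succ0$. Stacking the signals over time, with $w=(x_0,w_0,\dots,w_{N-1})$, gives
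\[
x=P_{11}w+P_{12}u,\qquad y=Cx+v.
\]
Put $G=CP_{12}$, $\Omega=\mathbb E[ww^\T]$ and $\Sigma_v=\mathbb E[vv^\T]$.

Each scalar input $i$ and scalar output $j$ has a time, denoted $t_i$ and $t_j$. A matrix $K$ is \emph{causal} if $K_{ij}=0$ whenever $t_j>t_i$. The matrix $G$ is \emph{strictly causal}: $G_{ji}=0$ unless $t_j>t_i$. Given a subspace $\K$ of causal matrices and the feedback $u=Ky$, we study
\[
\mathcal P_K:\qquad J^\star=\min_{K\in\K}J(K),\qquad J(K)=\mathbb E\,[x^\T Mx+u^\T Ru].
\]
Here $M$ and $R$ are block diagonal in time, with blocks $M_0,\dots,M_N\succeq0$ and $R_0,\dots,R_{N-1}\succ0$.

\begin{definition}[\cite{FK}]
A controller $K\in\K$ is \emph{stationary} if $\nabla_\K J(K)=0$. Problem $\mathcal P_K$ is \emph{US} if every stationary controller has cost $J^\star$.
\end{definition}

\subsection{Disturbance-feedback strategies}
The product of a causal and a strictly causal matrix is nilpotent. Hence $Q=K(I-GK)^{-1}$ and its inverse map $K=Q(I+GQ)^{-1}$ are polynomial. Substituting $u=Q(CP_{11}w+v)$ into the cost gives
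\begin{equation}\label{eq:cost}
J(K)=J(0)+2\ip{W}{Q}+\ip{HQY}{Q},
\end{equation}
where
\[
H=R+P_{12}^\T MP_{12},\qquad Y=\Sigma_v+CP_{11}\Omega P_{11}^\T C^\T,\qquad W=P_{12}^\T MP_{11}\Omega P_{11}^\T C^\T.
\]
Since $H,Y\succ0$, the sublevel sets of $J$ are bounded in $Q$, and therefore in $K$. In particular, a minimizer exists.

\begin{lemma}\label{le:identities}
Let $E$ be strictly causal. For causal $L$, put $Q=L(I-EL)^{-1}$, $\Phi=I+QE$ and $\Psi=I+EQ$. Use bars for the same quantities at another causal matrix $\bar L$. Then
\[
Q=\Phi L=L\Psi,\qquad Q-\bar Q=\bar\Phi(L-\bar L)\Psi .
\]
The first and second derivatives of $Q$ along a causal direction $D$ are $\Phi D\Psi$ and $2\Phi DE\Phi D\Psi$.
\end{lemma}

\subsection{Quadratic invariance}
The subspace $\K$ is \emph{QI} with respect to a strictly causal matrix $G_0$ if $KG_0K\in\K$ for all $K\in\K$. In that case $K\mapsto K(I-G_0K)^{-1}$ maps $\K$ onto itself; see \cite{RL} and \cite[Theorem~1]{FK}. This map and its inverse are polynomial, so it preserves stationary points. When no matrix is named, QI refers to $G$.

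\section{First-order methods for globally optimal controllers\\ given layered QI}\label{sec:layered}

The \emph{width} of a binary matrix is the least number of groups into which its rows can be divided so that, within each group, the row supports are nested. An agent that never forgets a measurement contributes one group, whatever the horizon and the communication delays.

\begin{definition}\label{def:layered}
Problem $\mathcal P_K$ is \emph{layered QI of width $\omega\ge1$} if the scalar inputs and outputs can be partitioned into layers $1,\dots,s$ such that, in the resulting block form:
\begin{enumerate}
\item $G=G_0+E$, where $G_0$ is block diagonal and $E$ is supported on the blocks $(\ell+1,\ell)$;
\item $\K$ consists of the block-diagonal matrices with $\ell$-th block in $\K_\ell$, where each subspace $\K_\ell$ is QI with respect to the $\ell$-th block of $G_0$;
\item for $1<\ell<s$, $\K_\ell=\Sp(S_\ell)$ with $S_\ell$ of width at most $\omega$.
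\end{enumerate}
\end{definition}

The case $s=1$ is QI. The case $s=2$ allows any one-way influence between two QI problems, including through the state. For a further example, let each agent use the full history of its own outputs, and draw an edge from one agent to another if the inputs of the first affect the outputs of the second. If this graph is an oriented forest, its vertices can be numbered so that every edge goes up by one. The problem is then layered QI, with width at most the largest number of agents in a layer. A formation of dynamically independent vehicles that each sense only themselves and their predecessor has width one.

We apply the Youla map inside each layer. Set
\[
L=K(I-G_0K)^{-1}\in\K,\qquad F(L)=J(K).
\]
The stationary points of $F$ and $J$ correspond to each other. Since $I-EL=(I-GK)(I-G_0K)^{-1}$, we have $Q=L(I-EL)^{-1}$. By \eqref{eq:cost} and Lemma~\ref{le:identities},
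\begin{equation}\label{eq:gradient}
\ip{\nabla_\K F(L)}{D}=2\ip{Z}{\Phi D\Psi}\quad\text{for }D\in\K,\qquad Z:=HQY+W.
\end{equation}

Let $\mathcal T$ be the space of matrices that are block lower triangular with respect to the layers. Let $\Pi_\ell X$ keep the blocks $X_{k,k'}$ with $k\ge\ell\ge k'$ and set the others to zero. Write $L_\ell$ for the $\ell$-th diagonal block of $L$, $\Phi_\ell$ for the $\ell$-th block column of $\Phi$, and $\Psi_\ell$ for the $\ell$-th block row of $\Psi$. Expanding $Q=\sum_{h\ge0}L(EL)^h$ shows that $Q\in\mathcal T$, that $Q_{k,k}=L_k$, and that
\[
Q_{k,k'}=L_kE_{k,k-1}L_{k-1}\cdots E_{k'+1,k'}L_{k'}\qquad(k>k').
\]
Thus $\Phi$ and $\Psi$ are block lower triangular with identity diagonal blocks. Cutting the product at $L_\ell$ gives
\begin{equation}\label{eq:corner}
\Phi_\ell L_\ell\Psi_\ell=\Pi_\ell Q.
\end{equation}

This identity suggests counting each block once for every layer it passes through. Define
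\[
\ip{X}{X'}_\diamond=\sum_{\ell}\ip{\Pi_\ell X}{\Pi_\ell X'}=\sum_{k\ge k'}(k-k'+1)\ip{X_{k,k'}}{X'_{k,k'}},\qquad \|X\|_\diamond^2=\ip{X}{X}_\diamond,
\]
and
\[
\alpha=\min_{X\in\mathcal T,\ \|X\|_\diamond=1}\ip{HXY}{X}_\diamond,\qquad
\gamma=\max_{X\in\mathcal T,\ \|X\|_\diamond=1}\|HXY\|_\diamond .
\]
We have $\alpha\le\gamma$, and $\|X\|_F\le\|X\|_\diamond$ on $\mathcal T$. If $H$ and $Y$ are block diagonal, then $\alpha\ge\lambda_{\min}(H)\lambda_{\min}(Y)>0$.

\subsection{Global optimality of gradient descent}

Our main result turns an inequality at one stationary point into a statement about all of $\K$.

\begin{theorem}\label{th:main}
Let $\mathcal P_K$ be layered QI of width $\omega$, and let $\bar K$ be a stationary point. Put $\varepsilon=\|E\|$, $\kappa=\|\bar Q\|$, $z=\|H\bar QY+W\|$ and $\beta=1+\varepsilon\kappa$. Suppose that
\begin{equation}\label{eq:test}
\sigma:=\alpha-4\beta\varepsilon\,(\omega\beta\gamma\kappa+z)>0 .
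\end{equation}
Then $\bar K$ is the only stationary point in $\K$, and $\mathcal P_K$ is US. Moreover, for every $L\in\K$,
\begin{equation}\label{eq:PL}
\frac{\alpha}{2}\,\|Q-\bar Q\|_F^2\;\le\;F(L)-J^\star\;\le\;\frac{2\gamma}{\sigma^2}\,\|\nabla_\K F(L)\|_F^2 .
\end{equation}
\end{theorem}

\begin{remark}
Under QI we take $s=1$. Then $\varepsilon=0$ and $\alpha>0$, so \eqref{eq:test} always holds. In general, \eqref{eq:test} requires only eigenvalues and singular values of matrices of polynomial size. It can also be checked, more conservatively, without knowing $\bar K$. A minimizer satisfies $J(\bar K)\le J(0)$, so \eqref{eq:cost} gives
\[
\kappa\le\frac{2\|W\|_F}{\lambda_{\min}(H)\lambda_{\min}(Y)},\qquad z\le\|W\|+\|H\|\|Y\|\kappa,
\]
and these bounds may be inserted into \eqref{eq:test}.
\end{remark}

To prove the theorem, we construct at every $L$ a feasible direction that moves each $\Pi_\ell Q$ approximately along $\Pi_\ell(Q-\bar Q)$. The obvious direction $L-\bar L$ leaves the error $(\Phi_\ell-\bar\Phi_\ell)\bar L_\ell(\Psi_\ell-\bar\Psi_\ell)$. This error is quadratic in $Q-\bar Q$, so it can dominate far from $\bar Q$ however small $\varepsilon$ is. The next lemma replaces $\bar L_\ell$ by a controller whose error grows only linearly.

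\begin{lemma}\label{le:transport}
Let $S$ have width at most $\omega$, and let $\bar L\in\Sp(S)$. Let $\Phi,\bar\Phi,\Psi,\bar\Psi$ be any matrices of compatible sizes with $\|\bar\Phi\|,\|\bar\Psi\|\le\beta$, where $\beta\ge1$. Then some $\tilde L\in\Sp(S)$ satisfies
\[
\|\Phi\tilde L\Psi-\bar\Phi\bar L\bar\Psi\|_F\le2\omega\beta^2\|\bar L\|\left(\|\Phi-\bar\Phi\|_F+\|\Psi-\bar\Psi\|_F\right).
\]
\end{lemma}

The proof of Lemma~\ref{le:transport} uses an estimate for Cholesky factors, which is the linear case of the triangular transport argument behind Talagrand's inequality \cite{Tal}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $L\in\K$. Put $\Delta=Q-\bar Q\in\mathcal T$, $\nu=\|\Delta\|_\diamond$ and $\rho=4\omega\beta^2\kappa\varepsilon$. By \eqref{eq:test} and $\alpha\le\gamma$, we have $\rho<1$ and $4\beta\varepsilon z<\alpha$. Note also that
\[
\Phi-\bar\Phi=\Delta E,\qquad\Psi-\bar\Psi=E\Delta,\qquad\|\bar\Phi\|,\|\bar\Psi\|\le\beta,\qquad\|\bar L_\ell\|\le\kappa .
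\]

\emph{Step 1: the direction.} For each $\ell$ we choose $\tilde L_\ell\in\K_\ell$ such that $\Xi_\ell:=\Phi_\ell\tilde L_\ell\Psi_\ell-\bar\Phi_\ell\bar L_\ell\bar\Psi_\ell$ satisfies
\[
\|\Xi_\ell\|_F\le2\omega\beta^2\kappa\left(\|\Phi_\ell-\bar\Phi_\ell\|_F+\|\Psi_\ell-\bar\Psi_\ell\|_F\right).
\]
For $1<\ell<s$ this is Lemma~\ref{le:transport}. For $\ell\in\{1,s\}$ we can take $\tilde L_\ell=\bar L_\ell$, because $\Psi_1=\bar\Psi_1$ and $\Phi_s=\bar\Phi_s$. Triangularity gives $\Pi_\ell\Xi_\ell=\Xi_\ell$, and Minkowski's inequality gives
\begin{equation}\label{eq:error}
\Big(\sum_\ell\|\Xi_\ell\|_F^2\Big)^{1/2}\le2\omega\beta^2\kappa\,(\|\Delta E\|_F+\|E\Delta\|_F)\le\rho\nu .
\end{equation}
Let $D\in\K$ have blocks $D_\ell=L_\ell-\tilde L_\ell$. Applying \eqref{eq:corner} at $L$ and at $\bar L$, we get
\begin{equation}\label{eq:tangent}
\Phi_\ell D_\ell\Psi_\ell=\Pi_\ell\Delta-\Xi_\ell .
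\end{equation}
The $\ell$-th block row of this matrix is $D_\ell\Psi_\ell$. This is also the $\ell$-th block row of $D\Psi$, and it contains the block $D_\ell$. Therefore
\begin{equation}\label{eq:size}
\|D\|_F\le\|D\Psi\|_F\le\Big(\sum_\ell\|\Pi_\ell\Delta-\Xi_\ell\|_F^2\Big)^{1/2}\le(1+\rho)\nu\le2\nu .
\end{equation}

\emph{Step 2: the slope.} We split $Z=H\Delta Y+\bar Z$ in \eqref{eq:gradient}. Summing \eqref{eq:tangent} over $\ell$ and using \eqref{eq:error},
\[
\ip{H\Delta Y}{\Phi D\Psi}=\ip{H\Delta Y}{\Delta}_\diamond-\sum_\ell\ip{\Pi_\ell(H\Delta Y)}{\Xi_\ell}\ge(\alpha-\gamma\rho)\nu^2 .
\]
Stationarity of $\bar L$ gives $\ip{\bar Z}{\bar\Phi D\bar\Psi}=0$. Hence, by \eqref{eq:size},
\[
|\ip{\bar Z}{\Phi D\Psi}|=|\ip{\bar Z}{(\Delta E)(D\Psi)+(\bar\Phi D)(E\Delta)}|\le2(1+\beta)\varepsilon z\nu^2\le4\beta\varepsilon z\nu^2 .
\]
Together these yield $\ip{\nabla_\K F(L)}{D}\ge2\sigma\nu^2$. Since $\|D\|_F\le2\nu$,
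\begin{equation}\label{eq:slope}
\|\nabla_\K F(L)\|_F\ge\sigma\nu .
\end{equation}
So $L$ is stationary only if $Q=\bar Q$, that is, only if $L=\bar L$. A minimizer exists and is stationary, whence $F(\bar L)=J^\star$.

\emph{Step 3: the cost.} By \eqref{eq:cost}, $F(L)-J^\star=\ip{H\Delta Y}{\Delta}+2\ip{\bar Z}{\Delta}$. Lemma~\ref{le:identities} gives $\Delta=\bar\Phi(L-\bar L)(\bar\Psi+E\Delta)$, and $L-\bar L$ is the block-diagonal part of $\Delta$. Using stationarity again,
\begin{equation}\label{eq:linear}
2|\ip{\bar Z}{\Delta}|=2|\ip{\bar Z}{\bar\Phi(L-\bar L)E\Delta}|\le2\beta\varepsilon z\|\Delta\|_F^2\le\tfrac{\alpha}{2}\|\Delta\|_F^2 .
\end{equation}
Consider the operator on $\mathcal T$ that sends $X$ to the block lower triangular part of $HXY$. It is self-adjoint for $\ip{\cdot}{\cdot}$. An eigenvector $X$ with eigenvalue $\lambda$ satisfies $\ip{HXY}{X}_\diamond=\lambda\|X\|_\diamond^2$, so all eigenvalues lie in $[\alpha,\gamma]$. With \eqref{eq:linear} we obtain
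\[
\tfrac\alpha2\|\Delta\|_F^2\le F(L)-J^\star\le2\gamma\|\Delta\|_F^2\le2\gamma\nu^2,
\]
and \eqref{eq:slope} completes the proof of \eqref{eq:PL}.
\end{proof}

By \cite[Proposition~1]{FK} and its proof, on a US problem the iteration $K^{(k+1)}=K^{(k)}-\eta_k\nabla_\K J(K^{(k)})$ with Wolfe step sizes satisfies $J(K^{(k)})\to J^\star$ from every initial controller. Theorem~\ref{th:main} thus extends that guarantee to all layered problems satisfying \eqref{eq:test}. In the variable $L$, Polyak's argument \cite{Polyak} also gives an explicit rate.

\begin{corollary}\label{co:rate}
Under the assumptions of Theorem~\ref{th:main}, take any $L^{(0)}\in\K$. Put $g_0=F(L^{(0)})-J^\star$, $r=\sqrt{2g_0/\alpha}$, $h=\|H\|\|Y\|$ and
\[
\Lambda=2h(\beta+\varepsilon r)^4+4\varepsilon(\beta+\varepsilon r)^3(z+hr).
\]
Then the iterates $L^{(k+1)}=L^{(k)}-\Lambda^{-1}\nabla_\K F(L^{(k)})$ satisfy
\[
F(L^{(k)})-J^\star\le\Big(1-\frac{\sigma^2}{4\gamma\Lambda}\Big)^kg_0 .
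\]
\end{corollary}

\begin{proof}
On the sublevel set of $L^{(0)}$, \eqref{eq:PL} gives $\|Q-\bar Q\|_F\le r$. Hence $\|\Phi\|,\|\Psi\|\le\beta+\varepsilon r$ and $\|Z\|\le z+hr$ on this set. There, the second derivative of $F$ along $D$ is
\[
2\ip{H\Phi D\Psi Y}{\Phi D\Psi}+4\ip{Z}{\Phi DE\Phi D\Psi}\le\Lambda\|D\|_F^2 .
\]
While it remains in the sublevel set, a gradient step of size $\eta\le1/\Lambda$ lowers $F$ by at least $\eta\|\nabla_\K F\|_F^2/2$. It therefore cannot leave the set. Take $\eta=1/\Lambda$ and apply \eqref{eq:PL}.
\end{proof}

\subsection{Example: chains of any length over any horizon}

Condition \eqref{eq:test} contains no dimension or horizon explicitly, and it involves only operator norms. This leads to a uniform result. Fix $c\ge1$ and $q\in(0,1)$. Consider $s$ subsystems, each with at most $c$ states, inputs and outputs, and let $\mu_0=0$. Each subsystem is controlled using all its own present and past outputs and no others. With blocks indexed by subsystems, assume the following at all times.
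\begin{enumerate}
\item[(a)] $A_t,R_t,\Sigma_0,\Sigma_t^w,\Sigma_t^v$ are block diagonal, and $M_t$ is block tridiagonal. Either all $B_t$ are block diagonal and all $C_t$ are block lower bidiagonal, or vice versa.
\item[(b)] The diagonal blocks of all these matrices have norm at most $c$. Also $R_t,\Sigma_t^v\succeq I/c$, and $\|A_{t-1}\cdots A_{t'}\|\le cq^{t-t'}$ for $t>t'$.
\item[(c)] The off-diagonal blocks of $B_t,C_t,M_t$ have norm at most $\delta$.
\end{enumerate}

\begin{theorem}\label{th:chain}
There are $\delta_0,c_1>0$, depending only on $c$ and $q$, such that the following holds for all $N$, all $s$ and all $\delta\le\delta_0$. Every problem satisfying (a)--(c) has exactly one stationary point, and
\[
F(L)-J^\star\le c_1\|\nabla_\K F(L)\|_F^2\qquad\text{for all }L\in\K .
\]
From any initial gap $g_0$, the iteration of Corollary~\ref{co:rate} reaches a gap of at most $g\in(0,g_0)$ within $\lceil c_1(1+g_0^2)\log(g_0/g)\rceil$ steps.
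\end{theorem}

We need a stationary point whose spectral norm is bounded uniformly. Let $|X|_S$ be the largest absolute row or column sum of $X$. This norm is submultiplicative, is invariant under transposition, and dominates $\|X\|$. It does not increase when entries are set to zero. Let $H_0,Y_0$ be the block-diagonal parts of $H,Y$.

\begin{lemma}\label{le:decay}
Assume (a)--(c) with $\delta\le1$. The operator $\mathcal H(L)=\Pi_\K(H_0LY_0)$ is invertible on $\K$, and $|\mathcal H^{-1}X|_S\le\chi|X|_S$ for a constant $\chi$ depending only on $c$ and $q$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:chain}]
Let $\delta\le1$. All implied constants depend only on $c$ and $q$. With the subsystems as layers, the problem is layered QI of width one. Stability gives $|P_{11}|_S=O(1)$. Therefore
\[
|H|_S,\ |Y|_S,\ |W|_S=O(1),\qquad |H-H_0|_S,\ |Y-Y_0|_S,\ |E|_S=O(\delta).
\]

We first bound $\alpha$ and $\gamma$. Split $H$ and $Y$ into their block diagonals $H_{(k)}$ and $Y_{(k')}$, indexed by the offset. By (a), only pairs with $|k|+|k'|\le2$ contribute to $HXY$. For $X\in\mathcal T$, such a pair moves distinct blocks to distinct positions, and it raises the weight of each block by at most $2$, hence by a factor of at most $3$. So
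\[
\|H_{(k)}XY_{(k')}\|_\diamond\le\sqrt3\,\|H_{(k)}\|\|Y_{(k')}\|\|X\|_\diamond .
\]
Since $H_0,Y_0\succeq I/c$, we obtain $\gamma=O(1)$ and $\alpha\ge c^{-2}-O(\delta)$.

Next, by \eqref{eq:gradient}, $L$ is stationary if and only if
\begin{equation}\label{eq:fixed}
L=-\mathcal H^{-1}\Pi_\K\big(W+\Theta(L)\big),\qquad\Theta(L)=\Phi^\T(HQY+W)\Psi^\T-H_0LY_0-W .
\end{equation}
Consider the ball $|L|_S\le\chi(|W|_S+1)$ in $\K$. For small $\delta$, Neumann series show that $\Phi-I$, $\Psi-I$ and $Q-L$ are $O(\delta)$ in $|\cdot|_S$ on this ball. Thus $|\Theta(L)|_S=O(\delta)$, which is at most $1$ for small $\delta$. The map in \eqref{eq:fixed} then sends the ball into itself, and Brouwer's theorem gives a stationary point in it.

At this point $\kappa,z,\beta=O(1)$, while $\varepsilon=O(\delta)$. Hence $\sigma\ge1/(2c^2)$ if $\delta_0$ is small enough. The claims follow from Theorem~\ref{th:main} and from Corollary~\ref{co:rate}, in which $\Lambda=O(1+g_0^2)$.
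\end{proof}

\section{Unique Stationarity: Arbitrary Sparsity Patterns}\label{sec:general}

We now drop the layered structure. In this section, Lemma~\ref{le:identities} and formula \eqref{eq:gradient} are used with $E=G$ and $L=K$.

\subsection{Every sparsity pattern admits US problems}

Feng and Lavaei \cite{FL} used a large damping parameter to merge the local minima of static infinite-horizon problems. In our setting, the price of control can play this role, and the plant stays unchanged. The first step of the proof is a backward induction of the kind used in \cite{BR}.

\begin{theorem}\label{th:all}
Fix any plant, horizon, weights and noise statistics as in Section~\ref{sec:background}, and any causal subspace $\K=\Sp(S)$. There is $\tau_0$ such that, for every $\tau\ge\tau_0$, the problem with $R$ replaced by $\tau R$ has exactly one stationary point and is US. The same holds if $\Sigma_v$ is replaced by $\tau\Sigma_v$ instead.
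\end{theorem}

\begin{proof}
Put $\eta=1/\tau$. The cost divided by $\tau$ is $f_\eta=f_0+\eta g$, where $f_0(K)=\ip{RQY}{Q}$ and $g(K)=\mathbb E[x^\T Mx]\ge0$. Both are polynomials, and $f_0$ has bounded sublevel sets.

\emph{Step 1: the only stationary point of $f_0$ is $0$.} Let $K\neq0$. Let $t$ be the last time at which $K$ has a nonzero row, and let $P$ be the coordinate projection onto the inputs at time $t$. The columns of $K$ after time $t$ vanish, and so do those of $Q=\Phi K$. Strict causality gives $QGP=0$, that is, $\Phi P=P$. The direction $D=PK\in\K$ therefore satisfies $\Phi D\Psi=PQ$, which is nonzero because $\Psi$ is invertible. Since $R$ commutes with $P$, the derivative of $f_0$ along $D$ equals $2\ip{R(PQ)Y}{PQ}>0$.

\emph{Step 2: stationary points stay bounded as $\eta\to0$.} We use the curve selection lemma \cite[Proposition~8.1.13]{BCR}: if a point lies in the closure of a semialgebraic set, then some real-analytic curve passes through it at $r=0$ and lies in the set for $r\in(0,1)$. Suppose that the claim fails. Then $(0,0)$ lies in the closure of
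\[
\{(\eta,K/\|K\|_F^2):\ \eta>0,\ K\in\K\setminus\{0\},\ \nabla_\K f_\eta(K)=0\}.
\]
We obtain a smooth curve of stationary pairs $(\eta(r),K(r))$ with $\eta(r)\to0$ and $\|K(r)\|_F\to\infty$ as $r\downarrow0$. By analyticity, $\eta'(r)>0$ for small $r>0$. Stationarity gives
\[
\frac{d}{dr}f_{\eta(r)}(K(r))=\eta'(r)\,g(K(r))\ge0 .
\]
So $f_0(K(r))\le f_{\eta(r)}(K(r))$ stays bounded as $r\downarrow0$. This contradicts the boundedness of the sublevel sets of $f_0$.

\emph{Step 3: uniqueness.} The Hessian of $f_0$ at $0$ is the positive definite form $2\ip{RDY}{D}$. Hence there is a ball around $0$ in $\K$ on which $f_\eta$ is strictly convex for all small $\eta$. By Steps 1 and 2 and compactness, this ball contains all stationary points of $f_\eta$ for small $\eta$. The global minimizer is therefore the only one.

For $\tau\Sigma_v$, take $f_0=\ip{HQ\Sigma_v}{Q}$, and let $g\ge0$ be the cost generated by $w$. In Step 1, let $P$ project onto the outputs at the first time at which $K$ has a nonzero column. Then $P\Psi=P$, and $D=KP$ gives the derivative $2\ip{H(QP)\Sigma_v}{QP}>0$. Steps 2 and 3 are unchanged.
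\end{proof}

The non-QI problems in Theorems~\ref{th:chain} and~\ref{th:all} all fail the convexity test of \cite[Proposition~2]{FK}.

\begin{proposition}
If $\K=\Sp(S)$ is not QI, then $J$ is not convex on $\K$.
\end{proposition}

\begin{proof}
There are indices with $S_{kl}=S_{ij}=1$ and $G_{li}\ne0$, so that $t_j\le t_i<t_l\le t_k$. For $K=a\,e_ie_j^\T+b\,e_ke_l^\T$, strict causality gives $Q=K+ab\,G_{li}e_ke_j^\T$. On this plane, $J$ is a quartic whose leading form is a positive multiple of $a^2b^2$. If $J$ were convex, then so would be this form, as the limit of $r^{-4}J(rK)$ for $r\to\infty$. But $a^2b^2$ is not convex.
\end{proof}

\subsection{Limits of tests for unique stationarity}

Finite-horizon problems with several local minima already appear in Witsenhausen's analysis of affine laws \cite{Wit}. The next two examples lie arbitrarily close to QI. In both, $W=0$, so $\bar K=0$ is optimal and $\kappa=z=0$. The first shows that the requirement $\alpha>0$ contained in \eqref{eq:test} cannot be omitted.

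\begin{proposition}
There are fixed $H$ and $Y$ such that, for every $\varepsilon>0$, some layered QI problem with these matrices, two layers, $W=0$ and $\|E\|=\varepsilon$ has a suboptimal local minimum.
\end{proposition}

\begin{proof}
Take $N=2$, $A_t=I_2$, $B_t=[0\ \ 1]^\T$, $C_t=[1\ \ \varepsilon]$, $\mu_0=0$, $\Sigma_0=\operatorname{diag}(16,0)$, $\Sigma_t^w=0$ and $\Sigma_t^v=1$. Let $M_0=M_1=0$, $M_2=\operatorname{diag}(0,1)$ and $R_t=1/32$. Let $\K$ be the diagonal matrices, with one layer per time step. For $K=\operatorname{diag}(a,b)/\varepsilon$,
\[
\varepsilon^2J=16(a+b+ab)^2+a^2(1+b)^2+b^2+\tfrac1{32}\Big[17a^2+b^2\big(16(1+a)^2+a^2+1\big)\Big].
\]
This is at least $17$ on the line $b=-1$, and it equals $51/4$ at $(-2,-2)$. The minimum over the half-plane $b\le-1$ is therefore attained in its interior. Its cost exceeds $\varepsilon^{-2}$, whereas $J(0)=0$.
\end{proof}

In the second example, the weights and noise are also nearly uncoupled.

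\begin{proposition}\label{pr:skip}
For every $\delta\in(0,1)$ there is an instance with $m=p=1$, $n=8$, $N=4$, $R_t=\Sigma_t^v=1$, $W=0$, $\|A_t\|,\|B_t\|,\|C_t\|\le2$ and
\[
\|M\|,\ \|\Omega\|,\ \|G\|,\ \|H-I\|,\ \|Y-I\|\le\delta
\]
that is not US for either of the following patterns:
\begin{enumerate}
\item $S=I_4$, that is, four agents acting one after the other;
\item $S=I_4+e_3e_1^\T+e_4e_2^\T$, that is, two agents acting alternately, each with full memory.
\end{enumerate}
\end{proposition}

\begin{proof}
For $a>0$, let $b\in(0,a^2)$ solve $b(1+a^2+b^2)=a^2$, and put $d=(3a^2+b^2)/a$. Define
\[
X=\begin{bmatrix}a&0&0&0\\a&b&0&0\\-a&1&b&0\\b&-a&a&a\end{bmatrix},\qquad U=I-d\,e_4e_3^\T,\qquad V=I-d\,e_2e_1^\T .
\]
Let $H$ and $Y$ be the multiples of $U^\T U$ and $VV^\T$ with smallest eigenvalue $1$. Both tend to $I$ as $a\to0$. For $r>0$, put $Q=rU^{-1}XV^{-1}$, let $K$ be the diagonal part of $Q$, and set $G=K^{-1}-Q^{-1}$. Then $G$ is strictly lower triangular, $Q=K(I-GK)^{-1}$, and $G\to0$ as $r\to\infty$.

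To realize these data, use the state $(\xi,\zeta_t)\in\mathbb R^4\times\mathbb R^4$. Let $\xi\sim\mathcal N(0,Y-I)$ be constant in time, let $\zeta_0=0$, and set
\[
\zeta_{t+1}=\zeta_t+e_{t+1}u_t,\qquad y_t=e_{t+1}^\T(\xi+G\zeta_t)+v_t .
\]
Take the cost $\mathbb E[\zeta_4^\T(H-I)\zeta_4+\sum_tu_t^2]$. Then $W=0$ and $J(K)>0=J(0)$. The norm bounds hold if we first take $a$ small and then $r$ large.

It remains to show that $K$ is stationary. The direction $D=Ke_ie_j^\T K$ is a nonzero multiple of $e_ie_j^\T$, and $\Phi D\Psi=Qe_ie_j^\T Q$. The derivative of $J$ along $D$ is thus proportional to
\[
\Gamma_{ij}=(XV^{-1}e_i)^\T\,X\,(e_j^\T U^{-1}X)^\T .
\]
The columns $c_i$ and rows $r_i$ of $X$ satisfy
\begin{align*}
\|c_1\|^2=\|r_4\|^2&=3a^2+b^2,&\ip{c_1}{c_2}=\ip{r_4}{r_3}&=-a,\\
\|c_2\|^2=\|r_3\|^2&=1+a^2+b^2,&\ip{c_1}{c_3}=\ip{r_4}{r_2}&=0 .
\end{align*}
Since $V^{-1}=I+d\,e_2e_1^\T$ and $U^{-1}=I+d\,e_4e_3^\T$, we find
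\begin{align*}
\Gamma_{11}=\Gamma_{44}&=a(3a^2+b^2-da)=0,&\Gamma_{31}&=a\ip{c_3}{c_1}=0,\\
\Gamma_{22}=\Gamma_{33}&=b(1+a^2+b^2)-a^2=0,&\Gamma_{42}&=a\ip{r_4}{r_2}=0 .
\end{align*}
So $K$ is stationary for both patterns.
\end{proof}

Take the agents of Proposition~\ref{pr:skip} as layers. Then \eqref{eq:test} holds at $\bar K=0$ for small $\delta$, and only the first condition of Definition~\ref{def:layered} fails. Theorem~\ref{th:main} therefore becomes false if $E$ may be any strictly block lower triangular matrix, or if two layers may influence each other. Furthermore, dividing the cost by $\delta$ shows that $\tau_0$ in Theorem~\ref{th:all} cannot be bounded using only the dimensions and upper bounds on the norms of the data, even when $R=\Sigma_v=I$.

\section{Conclusions}\label{sec:conclusions}

We have extended unique stationarity from QI problems to series connections of QI problems that satisfy an explicit inequality. The same inequality gives global gradient dominance and a linear rate in layer-wise Youla coordinates. For weakly coupled stable chains, the constants are uniform in the horizon and the length. For arbitrary sparsity patterns, sufficiently expensive control gives US, although no threshold based only on dimensions and norm bounds exists.

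Condition \eqref{eq:test} is only sufficient. It remains open to classify the interaction graphs for which weak coupling implies US uniformly in the horizon. The smallest acyclic case not settled here has three agents and the edges $1\to2$, $2\to3$ and $1\to3$.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{le:identities}}
Expanding the finite geometric series gives $\Phi=(I-LE)^{-1}$, $\Psi=(I-EL)^{-1}$, $Q=\Phi L=L\Psi$ and $\Psi E=E\Phi$. Hence
\[
\bar\Phi(L-\bar L)\Psi=(I+\bar QE)Q-\bar Q(I+EQ)=Q-\bar Q,
\]
which also yields the first derivative. The derivatives of $\Phi$ and $\Psi$ along $D$ are $\Phi DE\Phi$ and $\Psi ED\Psi$. The product rule and $\Psi E=E\Phi$ give the second derivative.\qed

\subsection*{Proof of Lemma~\ref{le:transport}}
Suppose first that $S$ has width one. Order the rows by increasing support, and order the columns so that every row support is an initial segment. Then $\Sp(S)$ is invariant under left and right multiplication by lower triangular matrices.

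Put $X=\Phi-\bar\Phi$. Let $T$ be the lower triangular matrix with positive diagonal such that $TT^\T=(I+X^\T X)^{-1}$. Then $T^\T T+(XT)^\T(XT)=I$. Taking traces and using $1-x\le-\log x$,
\[
\|T-I\|_F^2+\|XT\|_F^2=2\sum_i(1-T_{ii})\le-2\sum_i\log T_{ii}=\log\det(I+X^\T X)\le\|X\|_F^2 .
\]
Moreover,
\[
\Phi T=\begin{bmatrix}\bar\Phi&I\end{bmatrix}\begin{bmatrix}T\\XT\end{bmatrix},\qquad
\Phi T-\bar\Phi=\begin{bmatrix}\bar\Phi&I\end{bmatrix}\begin{bmatrix}T-I\\XT\end{bmatrix},
\]
and the left factor has norm at most $\sqrt2\beta$. Thus
\[
\|\Phi T\|\le\sqrt2\beta,\qquad\|\Phi T-\bar\Phi\|_F\le\sqrt2\beta\|X\|_F .
\]
Similarly, put $X'=\Psi-\bar\Psi$, and let $T'$ be the inverse of the lower Cholesky factor of $I+X'X'^\T$. Then $T'T'^\T+(T'X')(T'X')^\T=I$, and the same computation gives
\[
\|T'\Psi\|\le\sqrt2\beta,\qquad\|T'\Psi-\bar\Psi\|_F\le\sqrt2\beta\|X'\|_F .
\]
The matrix $\tilde L=T\bar LT'$ lies in $\Sp(S)$, and
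\[
\Phi\tilde L\Psi-\bar\Phi\bar L\bar\Psi=(\Phi T-\bar\Phi)\bar L\,T'\Psi+\bar\Phi\bar L\,(T'\Psi-\bar\Psi).
\]
The Frobenius norm of the right side is at most $2\beta^2\|\bar L\|(\|X\|_F+\|X'\|_F)$.

In general, write $\bar L$ as a sum of at most $\omega$ matrices, each keeping one group of rows. Each summand has norm at most $\|\bar L\|$ and lies in a sparsity subspace of width one contained in $\Sp(S)$. Apply the first case to each summand and add the results.\qed

\subsection*{Proof of Lemma~\ref{le:decay}}
We use the conjugation argument of Combes and Thomas \cite{CT}. The operator $\mathcal H$ is self-adjoint with $\mathcal H\succeq c^{-2}I$. It acts on each subsystem separately, so we may fix one subsystem. Summing geometric series using (b), the entries of $H_0$ and $Y_0$ that link times $t$ and $t'$ are $O(q^{|t-t'|})$.

Fix a free entry $(i',j')$ of the controller and $a\in(0,\frac12\log\frac1q]$. Put $U=\operatorname{diag}(e^{a|t_i-t_{i'}|})$ and $V=\operatorname{diag}(e^{a|t_j-t_{j'}|})$. Diagonal scalings commute with $\Pi_\K$, so
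\[
\mathcal H_a(L):=U\,\mathcal H(U^{-1}LV^{-1})\,V=\Pi_\K\big(UH_0U^{-1}\,L\,V^{-1}Y_0V\big).
\]
The entries of $UH_0U^{-1}-H_0$ and $V^{-1}Y_0V-Y_0$ are $O\big(q^{|t-t'|}(e^{a|t-t'|}-1)\big)$. Both matrices are therefore $O(a)$ in $|\cdot|_S$. Choose $a$, depending only on $c$ and $q$, so that $\mathcal H_a-\mathcal H$ has norm at most $1/(2c^2)$ as an operator on $(\K,\|\cdot\|_F)$. Then $\mathcal H_a^{-1}$ has norm at most $2c^2$. Applying it to $e_{i'}e_{j'}^\T$, which the scaling leaves fixed, we get
\[
\big|\big(\mathcal H^{-1}(e_{i'}e_{j'}^\T)\big)_{ij}\big|\le2c^2e^{-a|t_i-t_{i'}|}e^{-a|t_j-t_{j'}|}.
\]
There are at most $c$ inputs and $c$ outputs at each time. Summing along rows or columns proves the claim with $\chi=2c^4\big(\sum_{k\in\mathbb Z}e^{-a|k|}\big)^2$.\qed

\end{document}
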